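\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}

\title{An Optimal Robust Training Algorithm\\ with Sublinear Evaluation Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training looks for a classifier that is correct on a whole ball around each of $n$ training points in $\R^d$. Such a classifier exists exactly when balls with different labels are disjoint. As the gap $\gamma$ between these balls shrinks, the known guarantees in high dimension, for neural networks as well as for nearest neighbor search, need either training time $n^{\omega(1)}$ or evaluation time at least $n^{1-o(1)}$.

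We determine the optimal exponents for Euclidean balls. For every $\alpha\in[0,1]$ and $\eta>0$, we train in time $\wt O(n^{1+\alpha+\eta}d^2)$ a classifier that has zero worst-case robust training loss and is evaluated in time $\wt O(n^{1-\alpha+\eta}d^2)$. The gap enters only through a fixed power of $\log(1/\gamma)$. Under the Strong Exponential Time Hypothesis, no model and no training algorithm improves any point of this trade-off by a polynomial factor for all gaps.
\end{abstract}

\section{Introduction}\label{sec:intro}

Small, carefully chosen perturbations of an input can change the prediction of a trained model~\cite{szs14}. The standard defense is adversarial training~\cite{mms18}, which tries to make the model correct on a ball of radius $\rho$ around every training point. It is expensive, and a line of theoretical work asks how much of the expense is necessary.

Gao et al.~\cite{gcl19} proved that adversarial training of wide networks converges, at a width exponential in the dimension $d$. Zhang et al.~\cite{zpd20} reached loss $\epsilon$ at width $m=\poly(d,(n/\epsilon)^{1/\gamma})$, where $n$ is the number of points and $\gamma$ measures the gap between their balls. They asked whether the exponential dependence on $1/\gamma$ can be removed. Gao, Qin, Song and Wang~\cite{gqsw22}, whose paper is our starting point, brought geometric data structures into this setting. With half-space reporting~\cite{aem92} they lower the cost of an iteration from $\Theta(mnd)$ to $\wt O(m^{1-\Theta(1/d)}nd)$. This is sublinear in the width, but the width and the number of iterations still grow like $n^{\Theta(1/\gamma)}$. Moreover, these guarantees hold against the adversary used in training, and finding a worst-case perturbation for a ReLU network is NP-hard~\cite{kbd17}.

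There is also a direct way to fit the data robustly. If balls with different labels are disjoint, as they are for standard image data sets~\cite{yrz20}, then the nearest neighbor rule is correct on all of them. It costs $\Theta(nd)$ per input, and the explicit robust networks of~\cite{ljz22} have about $nd$ weights. One can instead use $c$-approximate nearest neighbor search~\cite{im98,kor00} with $c<1+\gamma/\rho$. The best known trade-off~\cite{alrw17} has preprocessing time $n^{1+\alpha+o(1)}$ and query time $n^{\beta+o(1)}$, where
\begin{align*}
c^2\sqrt{\beta}+(c^2-1)\sqrt{\alpha}=\sqrt{2c^2-1}.
\end{align*}
For any fixed $\alpha$ this gives $\beta\to1$ as $\gamma/\rho\to0$. Rubinstein~\cite{rub18} showed that for nearest neighbor search this is unavoidable under the Strong Exponential Time Hypothesis (SETH). Work on adaptively chosen queries, such as~\cite{ahko26}, still solves the $c$-approximate problem. Data structures that return only a label~\cite{mnsw00,gkk14} are exponential in the ambient or doubling dimension.

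A robust classifier does not have to find a nearest neighbor, so Rubinstein's theorem leaves the following question open.

\begin{center}
{\it Can one reach zero robust loss, at every feasible radius, with subquadratic total training time\\ and sublinear evaluation time? If so, what are the best exponents?}
\end{center}

We answer both parts for $\ell_2$ perturbations. Our contributions are the following.
\begin{itemize}
\item We give a training algorithm for which the product of training time and evaluation time is about $n^2$, and the product can be split in any way from $n\cdot n$ to $n^2\cdot 1$. The exponents do not depend on $d$ or $\gamma$. The algorithm needs no attack oracle, and its output is correct on every point of every ball.
\item We prove under SETH that the product cannot be polynomially smaller than $n^2$, for any model and any training procedure.
\end{itemize}

\subsection{Main Result}\label{sec:results}

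A training set consists of points $x_1,\dots,x_n$ in the unit ball of $\R^d$, real labels $y_i$, and radii $\rho_i\ge0$. It is \emph{$\gamma$-separated} if $\|x_i-x_j\|\ge\rho_i+\rho_j+\gamma$ whenever $y_i\ne y_j$. Balls with the same label may overlap freely. The notation $\wt O$ hides a constant depending on $\eta$ and a fixed power of $\log(nd/\gamma)$.

\begin{theorem}[Upper bound]\label{thm:main}
Fix $\eta\in(0,1)$. There is a randomized algorithm that takes $\alpha\in[0,1]$, $\gamma\in(0,1]$ and a $\gamma$-separated training set, runs in time
\begin{align*}
\wt O(n^{1+\alpha+\eta}d^2),
\end{align*}
and with probability at least $0.99$ outputs a deterministic classifier $f$ such that
\begin{align*}
f(x)=y_i\qquad\text{for all } i\in[n] \text{ and all } x\in\R^d \text{ with } \|x-x_i\|\le\rho_i .
\end{align*}
Evaluating $f$ on any input takes time $\wt O(n^{1-\alpha+\eta}d^2)$.
\end{theorem}

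\begin{theorem}[Lower bound]\label{thm:lower}
Assume SETH for randomized algorithms. For every $\eta\in(0,1)$ there are constants $\gamma,C>0$ such that the following holds for all $\alpha,\beta\ge0$ with $\alpha+\beta\le1-\eta$. Consider $\gamma$-separated training sets with two labels, one common radius and dimension $d\le C\log n$. No algorithm has training time $O(n^{1+\alpha})$ and evaluation time $O(n^{\beta})$ on these sets and labels each fixed point of each ball correctly with probability at least $2/3$.
\end{theorem}

Two points of the trade-off deserve mention. At $\alpha=1/2$, training and then labeling $n$ inputs costs about $n^{3/2}$, and this is optimal. In contrast, \emph{checking} that the data are separated is a bichromatic closest pair problem, which needs nearly quadratic time under SETH. At $\alpha=1$, there is time to compute for every $x_i$ half of its distance to the other classes, the radius on which the nearest neighbor rule is guaranteed to be correct. We match all these radii up to an inverse polynomial, with evaluation time $\wt O(n^{\eta}d^2)$.

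Because the radii may differ, the theorem also applies to regression.

\begin{corollary}[Robust regression]\label{cor:lip}
Let $L\ge1$ and $\epsilon\in(0,1]$. Suppose that $y_i\in[-1,1]$ and $|y_i-y_j|\le L\|x_i-x_j\|$ for all $i,j$. In time $\wt O(n^{1+\alpha+\eta}d^2/\epsilon)$ one can build a function $f$ with evaluation time $\wt O(n^{1-\alpha+\eta}d^2)$ such that, with probability at least $0.99$,
\begin{align*}
|f(x)-y_i|\le L\|x-x_i\|+\epsilon\qquad\text{for all }x\in\R^d\text{ and }i\in[n].
\end{align*}
Here $\wt O$ is taken with $\gamma=\epsilon/L$.
\end{corollary}

Our classifier is a forest of constant-depth trees. It is not a two-layer network and is not trained by gradient descent, so Theorem~\ref{thm:main} does not improve the width bounds of~\cite{zpd20,gqsw22}. Theorem~\ref{thm:lower} does apply to networks, with any data structure for the forward pass. Its hard instances contain nearby points of the same label, so it does not cover the narrower case in which \emph{all} balls are disjoint. The constants that depend on $\eta$ are very large.

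\paragraph{Roadmap.} Section~\ref{sec:tech} explains the ideas. Section~\ref{sec:pre} sets up notation and defines the tree. Section~\ref{sec:node} analyzes one node of the tree. Section~\ref{sec:time} bounds the running time and proves Theorem~\ref{thm:main} and Corollary~\ref{cor:lip}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:conclusion} concludes.

\section{Technique Overview}\label{sec:tech}

For this overview, suppose that there are two labels and one radius $\rho$.

\paragraph{Technique I: Counting pairs.}
Each node of our tree holds a set $I$ of positive balls and a set $J$ of negative balls. An input $x$ follows a single path, along which the ball containing $x$ is kept with high probability. Once one of the two sets has at most $k$ balls, we scan it. If none of them contains $x$, we output the other label, without ever finding the ball that contains $x$. The work at an internal node is roughly $|I|+|J|\le2|I||J|/k$. So the training time is about $n^2/k$, provided that each \emph{pair} of opposite balls appears together in few nodes. A single ball may appear in very many.

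\paragraph{Technique II: A filter that rarely copies a pair.}
Let $A_i(x)=\|x-x_i\|^2-\rho^2$. If balls $i$ and $j$ are disjoint, the parallelogram law gives
\begin{align*}
A_i(x)+A_j(x)\ge2\|x-(x_i+x_j)/2\|^2 .
\end{align*}
Thus a pair of disjoint balls behaves like a ball of radius zero, however small the gap is.

Fix a center $c$ and a noise level $\nu$, and let $z=x-c$. A list of about $\exp(\|z\|^2/2\nu^2)$ Gaussian vectors contains a vector $g$ for which $\nu g$ looks like $z$ plus Gaussian noise. The child labeled by $g$ and by the approximate value of $\|z\|$ can estimate every $A_i(x)$, and it keeps the balls whose estimate is not clearly positive. Suppose it keeps both $i$ and $j$, whose midpoint is $c+w$. Adding the two estimates gives, up to a small error,
\begin{align*}
2\nu\langle g,w\rangle\ge\|z\|^2+\|w\|^2\ge2\|z\|\|w\| .
\end{align*}
This has probability at most $\exp(-\|z\|^2/2\nu^2)$, which cancels the length of the list. Gaussian filters and trees of them come from nearest neighbor search~\cite{bdgl16,alrw17,chr17}. The new step is this cancellation for pairs.

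\paragraph{Technique III: Choosing the scale by sampling.}
The filter makes progress only if $c$ is not much farther from $x$ than the midpoints of most pairs. As in Clarkson's data structures~\cite{cla99}, we take $c$ from a random sample. Taking the best sample point would copy a pair once for each sample point, which costs as much as it gains. We instead use samples of sizes $K,K^2,\dots,K^h$, and allow a point of one sample only when it is far better than the whole previous sample. Then the number of pairs along a path drops by about $K^h$ per level, while the total number of pairs grows by $K^{O(1)}$.

\paragraph{Technique IV: A tournament for the lower bound.}
A robust classifier returns no witness, and it promises nothing outside the balls or on data that are not separated. We therefore use it only to compare two pieces of a closest pair instance: the piece containing the closest pair must win. One training set supports many such comparisons, and a few random rounds eliminate almost all pieces. The idea of using a procedure that only selects between two instances goes back to the p-selective sets of Selman~\cite{sel79} and Ko~\cite{ko83}.

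\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\B(x,r)$ for the closed ball. Powers of two may have negative exponents. As is usual for Gaussian filters, real arithmetic, square roots, logarithms, comparisons, uniform random indices and Gaussian samples have unit cost. Rounding is done by binary search. The proof of Theorem~\ref{thm:lower} is a black-box reduction, and SETH is assumed for the machine model of the algorithm in question.

\subsection{Robust loss and well-separated training sets}

\begin{definition}[Worst-case robust loss]
The robust training loss of $f$ is the fraction of indices $i\in[n]$ for which $f(x)\ne y_i$ at some $x\in\B(x_i,\rho_i)$.
\end{definition}

Zero loss is attainable if and only if the training set is $\gamma$-separated for some $\gamma>0$. It forces every loss function that vanishes on correct predictions to be zero against every adversary. The assumption in~\cite{zpd20,gqsw22} is that all pairwise distances are at least $\delta$ and that $\delta(\delta-2\rho)\ge\gamma$. Since $\delta\le2$, such a set is $(\gamma/2)$-separated.

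\subsection{Power functions and pair energies}

The tree solves the following special case. Section~\ref{sec:together} reduces the general case to it.

\begin{definition}[Basic instance]\label{def:basic}
A basic instance consists of at most $n$ balls $\B(x_i,r_i)$ with $\|x_i\|\le1$ and $r_i\in[\gamma/4,2]$, split into a nonempty positive side $I_0$ and a nonempty negative side $J_0$, such that:
\begin{itemize}
\item $\|x_i-x_j\|\ge r_i+r_j+\gamma/2$ for all $i\in I_0$ and $j\in J_0$;
\item for some $r_+$ and $r_-$, the radii in $I_0$ lie in $[r_+/2,r_+]$ and those in $J_0$ lie in $[r_-/2,r_-]$.
\end{itemize}
An input is a point $x$ with $\|x\|\le3$. If $x$ lies in a ball, the correct answer is the side of that ball.
\end{definition}

\begin{definition}[Power and energy]
Let $\omega=1/r_++1/r_-$ and $b_i=1/(\omega r_i)$. The \emph{power} of $x$ with respect to ball $i$ is
\begin{align*}
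A_i(x):=b_i\,(\|x-x_i\|^2-r_i^2).
\end{align*}
A \emph{pair} is an element $p=(i,j)$ of $I_0\times J_0$. Its \emph{energy} is $E_p(x):=A_i(x)+A_j(x)$.
\end{definition}

Ball $i$ contains $x$ if and only if $A_i(x)\le0$.

\begin{lemma}[Shape of the energy]\label{lem:energy}
For every pair $p=(i,j)$ there are $c_p\in\R^d$ and $\sigma_p\ge\gamma^2/8$ such that
\begin{align*}
E_p(x)=b_p\|x-c_p\|^2+\sigma_p,\qquad b_p:=b_i+b_j\in[1,2].
\end{align*}
Consequently $\|x-c_p\|^2\le E_p(x)$, and $\sqrt{E_p}$ is $\sqrt2$-Lipschitz. Also, $E_p(x)\le32$ when $\|x\|\le3$, and $|b_i-b_{i'}|\le1$ when $i$ and $i'$ are on the same side.
\end{lemma}

\begin{proof}
We have $1/r_i+1/r_j\in[\omega,2\omega]$, so $b_p\in[1,2]$. Comparing two pairs with a common member gives $|b_i-b_{i'}|\le1$. Completing the square gives the formula, with $c_p=(b_ix_i+b_jx_j)/b_p$ and
\begin{align*}
\sigma_p=\frac{\|x_i-x_j\|^2-(r_i+r_j)^2}{\omega(r_i+r_j)}\ge\frac{\gamma}{\omega}\ge\frac{\gamma^2}{8},
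\end{align*}
where the second step uses the separation and the third uses $r_\pm\ge\gamma/4$. The number $\sqrt{E_p(x)}$ is the norm of the vector $(\sqrt{b_p}(x-c_p),\sqrt{\sigma_p})$, which gives the Lipschitz bound. Finally, $A_i(x)\le16b_i$ when $\|x\|\le3$.
\end{proof}

\subsection{Training and evaluation algorithms}\label{sec:alg}

The tree has a leaf size $k\in[n]$. It uses the following constants, which depend only on $\eta$:
\begin{align*}
h=\lceil60/\eta\rceil,\qquad \Lambda=1600^h,\qquad \kappa=\frac1{8192\,h\Lambda^2},\qquad \mu=\frac{\kappa\eta}{8},\qquad D=\Big\lceil\frac3{h\mu}\Big\rceil .
\end{align*}
It also uses two parameters that grow with $n$:
\begin{align*}
K=\lceil n^{\mu}\rceil,\qquad H=\kappa^{-1}\ln K .
\end{align*}
We assume throughout that $n$ is large in terms of $\eta$; otherwise a linear scan meets the claimed bounds. Every $o(1)$ term depends only on $n$ and $\eta$.

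A node holds sets $I\subseteq I_0$ and $J\subseteq J_0$. An internal node draws independent lists $R_1,\dots,R_h$, where $R_\ell$ consists of $K^\ell$ independent uniform pairs from $I\times J$. The list $R_0$ is empty. The children of the node are grouped by \emph{keys}. A key records a sampled pair, a scale, and rounded values of the two powers of that pair.

\begin{definition}[Keys]\label{def:key}
A key is a tuple $(\ell,o,s,a_+,a_-)$. Here $\ell\in[h]$, the \emph{pivot} $o$ is an entry of $R_\ell$, the \emph{scale} $s$ is a power of two in $[\sigma_o,32]$, and $a_+,a_-\in\{0,\kappa s,2\kappa s,\dots,s\}$. We require
\begin{align}
& E_{p'}(c_o)\ge26^2s\quad\text{for all }p'\in R_{\ell-1},\label{eq:key1}\\
& \max\{s/2,\sigma_o\}\le a_++a_-+2\kappa s\le2s.\label{eq:key2}
\end{align}
To the key we attach the numbers
\begin{align*}
Z:=\frac{a_++a_-+2\kappa s-\sigma_o}{b_o}\in[0,2s],\qquad \nu:=\sqrt{s/H},\qquad F:=K^{1+\lceil Z/(2\kappa s)\rceil},
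\end{align*}
and a list of $F$ independent \emph{filters} drawn from $\N(0,I_d)$.
\end{definition}

Since $K^{Z/(2\kappa s)}=e^{Z/2\nu^2}$, we have
\begin{align}\label{eq:F}
Ke^{Z/2\nu^2}\le F\le K^2e^{Z/2\nu^2}\le K^2e^{H}=K^{2+1/\kappa}.
\end{align}

\begin{definition}[Children]\label{def:child}
Fix a key with pivot $o=(i_0,j_0)$ and one of its filters $g$. For $i\in I$ put $\bar\imath=i_0$ and $a_i=a_+$. For $i\in J$ put $\bar\imath=j_0$ and $a_i=a_-$. Define
\begin{align*}
\Delta_i:=A_i-A_{\bar\imath},\qquad u_i:=\nabla\Delta_i(c_o),\qquad
\wh A_i:=a_i+\Delta_i(c_o)+\nu\langle u_i,g\rangle+(b_i-b_{\bar\imath})Z .
\end{align*}
The child of this key and filter keeps the balls $i\in I\cup J$ with
\begin{align*}
\|u_i\|\le8\sqrt s\qquad\text{and}\qquad\wh A_i\le4\kappa s .
\end{align*}
\end{definition}

The number $\wh A_i$ is the child's estimate of $A_i(x)$. For a pair $p=(i,j)$ we have $\Delta_i+\Delta_j=E_p-E_o$, and $\nabla E_o(c_o)=0$. Hence
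\begin{align}\label{eq:usum}
u_i+u_j=\nabla E_p(c_o)=-2b_p(c_p-c_o).
\end{align}

Algorithm~\ref{alg:tree} describes the tree. Training calls $\textsc{Build}(I_0,J_0,0)$, and every node uses fresh randomness. Ties are broken by a fixed rule. To \emph{give up} means to answer $+$.

\begin{algorithm}[t]
\caption{One tree for a basic instance}\label{alg:tree}
\begin{algorithmic}[1]
\Procedure{Build}{$I,J,\mathrm{depth}$}
\State If $\min\{|I|,|J|\}\le k$ or $\mathrm{depth}=D$, return a leaf holding $I$ and $J$
\State Draw $R_1,\dots,R_h$, list all keys, and draw their filters \Comment{Definition~\ref{def:key}}
\For{each key and each of its filters}
\State Compute the kept sets $I'\subseteq I$ and $J'\subseteq J$ \Comment{Definition~\ref{def:child}}
\State Attach the child $\textsc{Build}(I',J',\mathrm{depth}+1)$
\EndFor
\EndProcedure
\Procedure{Evaluate}{$\mathrm{node},x$}
\If{the node is a leaf}
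\State If $\min\{|I|,|J|\}>k$, give up
\State Answer with the smaller side if one of its balls contains $x$, and with the other side if not
\EndIf
\State $\En_0\gets\infty$, and $\En_\ell\gets\min_{p\in R_\ell}E_p(x)$ for $\ell\in[h]$
\State $\ell\gets$ the largest index in $[h]$ with $\En_{\ell-1}\ge1600\,\En_\ell$
\State $o=(i_0,j_0)\gets$ an entry of $R_\ell$ with $E_o(x)=\En_\ell$
\State If ball $i_0$ or ball $j_0$ contains $x$, answer with its side \label{line:exit}
\State $s\gets$ the power of two with $s/2<E_o(x)\le s$
\State $a_+,a_-\gets A_{i_0}(x),A_{j_0}(x)$, rounded down to multiples of $\kappa s$
\State $z\gets x-c_o$, \ $t\gets\|z\|/\nu$, \ $v\gets z/\|z\|$ \Comment{$v$ is a fixed unit vector if $z=0$}
\State $g\gets$ the first filter of the key $(\ell,o,s,a_+,a_-)$ with $\langle g,v\rangle\in[t,t+1]$ \label{line:filter}
\State If there is no such filter, give up; otherwise continue in the child of this key and $g$
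\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Tools from previous work}

We use the Gaussian tail bound $\Pr[\N(0,1)\ge t]\le e^{-t^2/2}$ for $t\ge0$, and the following two results.

\begin{lemma}[Hoeffding bound~\cite{hoe63}]\label{lem:hoeffding}
If each of $Q$ independent votes is correct with probability at least $2/3$, then their majority is wrong with probability at most $e^{-Q/18}$.
\end{lemma}

SETH~\cite{ip01} for randomized algorithms states that for every $\delta>0$ there is a clause width for which satisfiability on $N$ variables has no bounded-error algorithm running in time $O(2^{(1-\delta)N})$.

\begin{theorem}[Rubinstein~\cite{rub18}]\label{thm:rub}
Assume SETH for randomized algorithms. For every $\delta>0$ there are $\epsilon_0,C_0>0$ such that no bounded-error algorithm solves the following problem in time $O(N^{2-\delta})$. Given sets $X,W\subseteq\{0,1\}^{d_0}$ of size $N$ with $d_0\le C_0\log N$, find a pair in $X\times W$ whose Hamming distance is at most $1+\epsilon_0$ times the minimum.
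\end{theorem}

\section{Analysis of One Node}\label{sec:node}

Fix an internal node with sets $I$ and $J$, and an input $x$ with $\|x\|\le3$. Probabilities in this section are over the samples and filters of this node. Section~\ref{sec:accuracy} shows that the child chosen by $x$ has accurate estimates. Section~\ref{sec:kept} shows that it keeps the ball containing $x$, and Section~\ref{sec:progress} shows that it keeps few pairs. Section~\ref{sec:copies}, which does not involve $x$, counts the pairs in all children together.

\subsection{Accuracy of the estimates}\label{sec:accuracy}

\begin{lemma}[The chosen key]\label{lem:key}
Suppose that \textsc{Evaluate} does not stop at line~\ref{line:exit}. Then the tuple it computes is a key, $\|z\|^2\le s$, and $\En_h\ge s/\Lambda$. For every filter $g$ of this key and every $i\in I\cup J$,
\begin{align}\label{eq:error}
\big|\wh A_i-A_i(x)-\langle u_i,\nu g-z\rangle\big|\le3\kappa s .
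\end{align}
\end{lemma}

\begin{proof}
The index $\ell$ exists because $\En_0=\infty$. By Lemma~\ref{lem:energy}, $\sigma_o\le E_o(x)\le s\le32$ and $\|z\|^2\le s$. The powers $A_{i_0}(x)$ and $A_{j_0}(x)$ are positive and sum to $E_o(x)$. So $a_\pm\in[0,s]$, and
\begin{align*}
E_o(x)\le a_++a_-+2\kappa s\le E_o(x)+2\kappa s .
\end{align*}
This proves Eq.~\eqref{eq:key2}. Since $E_o(x)=b_o\|z\|^2+\sigma_o$, it also proves $0\le Z-\|z\|^2\le2\kappa s$.

For $p'\in R_{\ell-1}$ we have $E_{p'}(x)\ge1600\En_\ell\ge800s$. By the Lipschitz bound,
\begin{align*}
\sqrt{E_{p'}(c_o)}\ge\sqrt{800s}-\sqrt2\,\|z\|\ge26\sqrt s,
\end{align*}
which is Eq.~\eqref{eq:key1}. By the maximality of $\ell$, we have $s<2\En_\ell\le2\cdot1600^{h-\ell}\En_h\le\Lambda\En_h$.

Finally, expanding the quadratic function $\Delta_i$ around $c_o$ gives
\begin{align*}
A_i(x)=A_{\bar\imath}(x)+\Delta_i(c_o)+\langle u_i,z\rangle+(b_i-b_{\bar\imath})\|z\|^2 .
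\end{align*}
Subtract this from the definition of $\wh A_i$. Eq.~\eqref{eq:error} follows from $|a_i-A_{\bar\imath}(x)|\le\kappa s$, $|b_i-b_{\bar\imath}|\le1$ and $|Z-\|z\|^2|\le2\kappa s$.
\end{proof}

\begin{lemma}[The chosen filter]\label{lem:filter}
Condition on the samples, and suppose that \textsc{Evaluate} does not stop at line~\ref{line:exit}. Then line~\ref{line:filter} finds a filter with probability $1-o(1)$. Conditioned on this event, for every fixed $u$ with $\|u\|\le16\sqrt s$ and every $\theta\ge\kappa$,
\begin{align*}
\Pr[\langle u,\nu g-z\rangle\ge\theta s]\le\exp(-\theta^2H/2048).
\end{align*}
\end{lemma}

\begin{proof}
The proof of Lemma~\ref{lem:key} gives $\|z\|^2\le\min\{Z,s\}$, so $t^2\le Z/\nu^2$ and $t\le\sqrt H$. Hence each filter passes the test with probability at least
\begin{align*}
(2\pi)^{-1/2}e^{-(t+1)^2/2}\ge e^{-Z/2\nu^2-\sqrt H-2}.
\end{align*}
By Eq.~\eqref{eq:F}, all filters fail with probability at most $\exp(-Ke^{-\sqrt H-2})$. This is $o(1)$ because $K=e^{\kappa H}$ and $H\to\infty$.

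The test reads only the component of each filter along $v$. So the component $g_\perp$ of the chosen filter orthogonal to $v$ is a standard Gaussian vector on $v^\perp$, and $\nu g-z=\nu\zeta v+\nu g_\perp$ for some $\zeta\in[0,1]$. Put $\lambda=\theta\sqrt H/16$, which is at least $2$ for large $n$. Since $\theta s\ge\lambda\nu\|u\|$, the event in the statement forces $u\neq0$ and $\langle u,g_\perp\rangle\ge(\lambda-1)\|u\|$. Its probability is therefore at most $e^{-(\lambda-1)^2/2}\le e^{-\lambda^2/8}$.
\end{proof}

\subsection{The ball containing the input is kept}\label{sec:kept}

\begin{lemma}\label{lem:kept}
Suppose that $x$ lies in a ball $i\in I\cup J$. With probability $1-o(1)$, \textsc{Evaluate} either answers correctly at this node or moves to a child that keeps $i$.
\end{lemma}

\begin{proof}
An answer given at line~\ref{line:exit} is correct, since balls on opposite sides are disjoint. Suppose that none is given, and by symmetry let $i\in I$. The pair $p=(i,j_0)$ satisfies $E_p(x)\le A_{j_0}(x)\le s$. Since $u_{j_0}=0$,
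\begin{align*}
\|u_i\|=2b_p\|c_p-c_o\|\le4(\|c_p-x\|+\|x-c_o\|)\le8\sqrt s,
\end{align*}
where the first step is Eq.~\eqref{eq:usum} and the other two use Lemma~\ref{lem:energy}. By Eq.~\eqref{eq:error} and $A_i(x)\le0$, the chosen child drops $i$ only if $\langle u_i,\nu g-z\rangle>\kappa s$. The vector $u_i$ depends only on the samples, so Lemma~\ref{lem:filter} with $\theta=\kappa$ completes the proof.
\end{proof}

\subsection{Upper bound of the number of pairs in the chosen child}\label{sec:progress}

\begin{lemma}\label{lem:progress}
Let $I'$ and $J'$ be the sets of the child chosen by $x$, and let both be empty if no child is chosen. Then $\E[|I'||J'|]\le2K^{-h}|I||J|$.
\end{lemma}

\begin{proof}
A uniform pair from $I\times J$ and the $K^h$ entries of $R_h$ are exchangeable. So the expected number of pairs with $E_p(x)<\En_h$ is at most $K^{-h}|I||J|$.

Now condition on the samples and on a child being chosen. Take a pair $p=(i,j)$ with $E_p(x)\ge\En_h$, so that $E_p(x)\ge s/\Lambda$ by Lemma~\ref{lem:key}. If the child keeps both balls, then $\|u_i+u_j\|\le16\sqrt s$, and by Eq.~\eqref{eq:error},
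\begin{align*}
8\kappa s\ge\wh A_i+\wh A_j\ge s/\Lambda-6\kappa s+\langle u_i+u_j,\nu g-z\rangle .
\end{align*}
Since $14\kappa\le1/(2\Lambda)$, this gives $\langle-(u_i+u_j),\nu g-z\rangle\ge s/(2\Lambda)$. By Lemma~\ref{lem:filter}, the probability is at most $\exp(-H/(8192\Lambda^2))=e^{-h\kappa H}=K^{-h}$.
\end{proof}

\subsection{Upper bound of the number of copies of a pair}\label{sec:copies}

The next lemma is the central one. What matters is that the exponent $9$ does not depend on $h$ or $\kappa$.

\begin{lemma}\label{lem:copies}
For every pair $p=(i,j)\in I\times J$, the expected number of children that keep both $i$ and $j$ is at most $K^9$.
\end{lemma}

\begin{proof}
We bound in turn the number of pivots, filters and scales that contribute. For a pivot $o$, write $w=c_p-c_o$. If a child with pivot $o$ and scale $s$ keeps both balls, then Eq.~\eqref{eq:usum} gives
\begin{align}\label{eq:w}
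\|w\|\le8\sqrt s .
\end{align}

\emph{Pivots.} Call an entry $o$ of $R_\ell$ \emph{relevant} if $E_o(c_p)<E_{p'}(c_p)$ for all $p'\in R_{\ell-1}$. By exchangeability, an entry of $R_\ell$ is relevant with probability at most $K^{1-\ell}$. So the expected number of relevant entries in all lists is at most $hK$. Only relevant entries contribute. Indeed, if a key satisfies Eq.~\eqref{eq:w}, then for every $p'\in R_{\ell-1}$,
\begin{align*}
\sqrt{E_o(c_p)}\le\sqrt{\sigma_o}+\sqrt2\|w\|<13\sqrt s<26\sqrt s-\sqrt2\|w\|\le\sqrt{E_{p'}(c_p)},
\end{align*}
where the first step is the Lipschitz bound, the middle steps use $\sigma_o\le s$ and Eq.~\eqref{eq:w}, and the last step uses the Lipschitz bound and Eq.~\eqref{eq:key1}.

\emph{Filters.} Condition on the samples and fix a key. For each of its filters $g$,
\begin{align*}
\wh A_i+\wh A_j
&=a_++a_-+(b_p\|w\|^2+\sigma_p-\sigma_o)-2b_p\nu\langle g,w\rangle+(b_p-b_o)Z\\
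&=b_p\big(Z+\|w\|^2-2\nu\langle g,w\rangle\big)+\sigma_p-2\kappa s,
\end{align*}
where the first step uses $\Delta_i+\Delta_j=E_p-E_o$ and Eq.~\eqref{eq:usum}, and the second uses the definition of $Z$. If both balls are kept, this sum is at most $8\kappa s$. Since $\sigma_p\ge0$ and $b_p\ge1$, we then have
\begin{align}\label{eq:both}
2\nu\langle g,w\rangle\ge Y+\|w\|^2,\qquad\text{where }Y:=Z-10\kappa s .
\end{align}
If $Y>0$, Eq.~\eqref{eq:both} forces $w\ne0$, and the inequality $Y+\|w\|^2\ge2\sqrt Y\|w\|$ gives $\langle g,w/\|w\|\rangle\ge\sqrt Y/\nu$. So Eq.~\eqref{eq:both} has probability at most
\begin{align*}
e^{-Y/2\nu^2}=K^5e^{-Z/2\nu^2}.
\end{align*}
This bound is trivially true if $Y\le0$. By Eq.~\eqref{eq:F}, the key contributes at most $K^7$ children in expectation.

\emph{Scales.} Fix a pivot and let $s_0=\max\{\sigma_o,\|w\|^2\}>0$. By Eq.~\eqref{eq:w} and $s\ge\sigma_o$, only scales $s\ge s_0/64$ contribute. There are $16$ powers of two in $[s_0/64,1024s_0)$, and for these we use the bound $K^7$.

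Number the larger scales by $r=0,1,\dots$, so that $s\ge1024\cdot2^rs_0$. For a key at such a scale, Eq.~\eqref{eq:key2} gives $Z\ge(s/2-\sigma_o)/2$, and hence $Y\ge s/8$. Then Eq.~\eqref{eq:both} implies $\langle g,w\rangle\ge s/(16\nu)$. Since $\|w\|^2\le s_0$, this has probability at most
\begin{align*}
\exp\Big(-\frac{sH}{512s_0}\Big)\le\exp(-2^{r+1}H).
\end{align*}
By Eq.~\eqref{eq:F}, such a key contributes at most $K^2\exp(-2^rH)$ children in expectation. These numbers sum over $r$ to at most $K^2$.

For each pivot and scale there are at most $(1/\kappa+1)^2$ keys. The total expectation is therefore at most
\begin{align*}
hK\cdot(1/\kappa+1)^2\cdot(16K^7+K^2)\le K^9
\end{align*}
for large $n$.
\end{proof}

\section{Running Time}\label{sec:time}

Section~\ref{sec:onetree} combines the lemmas above into a guarantee for one tree. Section~\ref{sec:together} builds the full classifier from such trees, and Section~\ref{sec:regression} treats regression.

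\subsection{Time complexity of one tree}\label{sec:onetree}

\begin{lemma}[One tree]\label{lem:tree}
On a basic instance, \textsc{Build} takes expected time $O(n^{2+\eta}k^{-1}d\log(2/\gamma))$. On every input, \textsc{Evaluate} takes time $O((k+n^\eta)d+\log(2/\gamma))$. For every fixed input that lies in a ball, the answer is correct with probability at least $2/3$.
\end{lemma}

\begin{proof}
\emph{Training.} An internal node has $O(K^h\log(2/\gamma))$ candidate keys, since $\sigma_o\ge\gamma^2/8$. Testing one costs $O(K^hd)$, and each key has at most $K^{2+1/\kappa}$ filters. Computing one child costs $O(d(|I|+|J|))$. We have $2h\le h+2+1/\kappa\le2/\kappa$, and $|I|,|J|>k$ at an internal node. So the work at the node is
\begin{align*}
O\big(K^{2/\kappa}d\log(2/\gamma)\cdot|I||J|/k\big).
\end{align*}
By Lemma~\ref{lem:copies} and induction, the sum of $|I||J|$ over the nodes at depth $r$ has expectation at most $K^{9r}n^2$. The depth is at most $D$, and
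\begin{align*}
K^{2/\kappa}\cdot K^{9D}=O(n^{\eta/4}\cdot n^{27/h+9\mu})=O(n^\eta).
\end{align*}

\emph{Evaluation.} The keys are stored in an array. At each of at most $D$ internal nodes, we scan the samples, find the scale, and scan the filters of one key. This costs $O(K^{2/\kappa}d+\log(2/\gamma))$. The leaf costs $O(kd)$.

\emph{Correctness.} Let $x$ lie in ball $i$. The randomness of a node is independent of the path leading to it, so the lemmas of Section~\ref{sec:node} apply at each step. By Lemma~\ref{lem:kept}, with probability $1-D\cdot o(1)$ the procedure either answers correctly at an internal node or reaches a leaf that holds $i$. By Lemma~\ref{lem:progress} and Markov's inequality, it reaches a node of depth $D$ with both sides nonempty with probability at most
\begin{align*}
n^2(2K^{-h})^D\le2^D/n=o(1).
\end{align*}
It remains to consider a leaf that holds $i$ and whose smaller side has at most $k$ balls. If $i$ is on the smaller side, the scan succeeds and returns that side. Otherwise no ball on the smaller side contains $x$, and the other side is returned. Both answers are correct.
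\end{proof}

\subsection{Putting it all together}\label{sec:together}

To be correct on all inputs at once, we use the standard combination of repetition and a union bound over a grid; compare~\cite{kle97,kor00,cn20}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Labels.} Number the distinct labels with $\lceil\log_2n\rceil$ bits, and predict each bit separately. Each bit gives a $\gamma$-separated problem with two sides. If one side is empty, we use a constant. Otherwise every point has an opposite point within distance $2$, so $\rho_i\le2-\gamma$ for all $i$.

\emph{Grid.} Let $r_i=\rho_i+\gamma/4$. Let $\Gamma$ be the set of points of $\frac{\gamma}{2\sqrt d}\mathbb Z^d$ of norm at most $3$, so that $\log|\Gamma|=O(d\log(2d/\gamma))$. The classifier rounds $x$ to a nearest lattice point $\bar x$, which moves it by at most $\gamma/4$. If $x\in\B(x_i,\rho_i)$, then $\bar x\in\Gamma\cap\B(x_i,r_i)$. If $\|x\|>3$ or $\bar x\notin\Gamma$, any answer will do.

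\emph{Radii.} Split each side into $G=O(\log(2/\gamma))$ or fewer nonempty groups, within which the radii $r_i$ differ by a factor of at most $2$. A positive group and a negative group together form a basic instance. For each such instance, build an odd number $Q=\Theta(d\log(nd/\gamma))$ of independent trees with $k=\lceil n^{1-\alpha}\rceil$, and take their majority vote. Apply Lemmas~\ref{lem:tree} and~\ref{lem:hoeffding}, and a union bound over all bits, basic instances and points of $\Gamma$. With probability at least $0.995$, every vote is correct on every point of $\Gamma$ that lies in a ball of its instance.

\emph{Elimination.} To classify $\bar x$, take one remaining group from each side and call their vote. Discard the group whose side was not returned. When one side has no groups left, output the other side. If $\bar x$ lies in ball $i$, the group of $i$ is never discarded, so the output is correct. There are at most $2G$ votes.

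\emph{Cost.} There are $\wt O(d)$ trees in total. By Lemma~\ref{lem:tree}, evaluation takes time $\wt O((k+n^\eta)d^2)$, and training takes expected time $\wt O(n^{1+\alpha+\eta}d^2)$. Stopping the training at $200$ times this bound adds at most $0.005$ to the failure probability.
\end{proof}

\subsection{Robust regression}\label{sec:regression}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
We may assume that $1/\epsilon$ is an integer. For each $t\in\{-1,-1+\epsilon/2,\dots,1\}$, form a training set as follows. Keep the points with $|y_i-t|\ge\epsilon/2$, and give $x_i$ the label $\mathrm{sign}(y_i-t)$ and the radius $(|y_i-t|-\epsilon/2)/L$. Two opposite radii sum to $(|y_i-y_j|-\epsilon)/L$, so this set is $(\epsilon/L)$-separated.

Build a classifier $f_t$ for each set as in the proof of Theorem~\ref{thm:main}, applying the union bound and the time limit to all thresholds together. We may take $f_{-1}\equiv+$ and $f_1\equiv-$. Given $x$, binary search finds a threshold $t$ with $f_t(x)=+$ and $f_{t+\epsilon/2}(x)=-$, and we output $f(x)=t$. The point $x$ lies in no negative ball at threshold $t$, so $t-\epsilon/2\le y_i+L\|x-x_i\|$ for all $i$. It lies in no positive ball at threshold $t+\epsilon/2$, so $y_i-L\|x-x_i\|\le t+\epsilon$ for all $i$.
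\end{proof}

\section{Lower Bound}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. Section~\ref{sec:ip} restates Theorem~\ref{thm:rub} for inner products. Section~\ref{sec:match} encodes many comparisons in one training set, and Section~\ref{sec:tournament} runs the tournament. Here $\wt O$ hides powers of $\log N$.

\subsection{Hardness of approximate inner products}\label{sec:ip}

\begin{claim}\label{cla:ip}
Assume SETH for randomized algorithms, and let $\eta\in(0,1)$. There are $\epsilon\in(0,1]$ and $C_0$ such that, with $d_0=\lceil C_0\log N\rceil$, no bounded-error algorithm solves the following problem in time $O(N^{2-\eta/5})$. Given $X,W\subseteq\{\pm1/\sqrt{d_0}\}^{d_0}$ of size $N$, find a pair in $X\times W$ whose inner product is within $\epsilon$ of the maximum.
\end{claim}

\begin{proof}
Apply Theorem~\ref{thm:rub} with $\delta=\eta/5$, and pad the vectors to dimension $d_0$. Choose a constant $\theta>0$ such that a Hamming ball of radius $\theta d_0$ has at most $\sqrt N$ points. If the minimum distance is at most $\theta d_0$, enumerating these balls finds it in time $\wt O(N^{3/2})$. Otherwise an additive error of $\epsilon_0\theta d_0$ suffices. After mapping bits to $\pm1/\sqrt{d_0}$, Hamming distance $r$ becomes inner product $1-2r/d_0$. So we can take $\epsilon=\min\{1,2\epsilon_0\theta\}$.
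\end{proof}

\subsection{Comparisons from one training set}\label{sec:match}

Let $\tau$ be the maximum inner product over $X\times W$. Split $X$ into $M$ nonempty blocks $X_1,\dots,X_M$, and fix a \emph{batch} of vectors $w_1,\dots,w_M\in W$. A \emph{cell} is an index pair $(a,b)\in[M]^2$, and its value is
\begin{align*}
\val(a,b):=\max_{x\in X_a}\langle x,w_b\rangle\le\tau .
\end{align*}
A cell is \emph{good} if its value is at least $\tau-\epsilon$.

Let $\pi$ and $\pi'$ be permutations of $[M]$. For each $(a,b)$ there is a \emph{match} between the \emph{positive cell} $(a,b)$ and the \emph{negative cell} $(\pi(b),\pi'(a))$. Each cell is the positive cell of one match and the negative cell of one match. Put $\xi=\epsilon/2$, and define a training set of $n=2N$ points in the unit ball of $\R^{2d_0}$:
\begin{align*}
\text{label }+:&\quad\tfrac12\,(w_{\pi'(a)},\ \xi x)&&\text{for }a\in[M],\ x\in X_a,\\
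\text{label }-:&\quad\tfrac12\,(\xi x',\ w_b)&&\text{for }b\in[M],\ x'\in X_{\pi(b)}.
\end{align*}
The common radius and the input for match $(a,b)$ are
\begin{align*}
\rho:=\tfrac12\sqrt{1/2+\xi^2-\xi\tau},\qquad q_{a,b}:=\tfrac14\,(w_{\pi'(a)},\ w_b).
\end{align*}

\begin{lemma}\label{lem:match}
If no match has two good cells, then the training set is $\gamma$-separated with $\gamma=\epsilon^2/20$. If the positive (respectively, negative) cell of match $(a,b)$ has value $\tau$, then $q_{a,b}$ lies in a positive (respectively, negative) ball.
\end{lemma}

\begin{proof}
Let $P$ be the positive point given by $a$ and $x\in X_a$. Let $P'$ be the negative point given by $b$ and $x'\in X_{\pi(b)}$. All vectors in $X$ and $W$ have unit length, so
\begin{align*}
4\|q_{a,b}-P\|^2&=1/2+\xi^2-\xi\langle x,w_b\rangle,\\
4\|q_{a,b}-P'\|^2&=1/2+\xi^2-\xi\langle x',w_{\pi'(a)}\rangle,\\
4\|P-P'\|^2&=2+2\xi^2-2\xi\big(\langle x,w_b\rangle+\langle x',w_{\pi'(a)}\rangle\big).
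\end{align*}
The first two lines prove the second assertion. The two inner products in the third line are at most the values of the two cells of match $(a,b)$. If these cells are not both good, the inner products sum to at most $2\tau-\epsilon$. Hence
\begin{align*}
4\|P-P'\|^2\ge16\rho^2-2\xi^2+2\xi\epsilon=16\rho^2+\epsilon^2/2 .
\end{align*}
In particular $2\rho\le\|P-P'\|\le\sqrt{1+\xi^2}\le5/4$. Dividing $\|P-P'\|^2-4\rho^2\ge\epsilon^2/8$ by $\|P-P'\|+2\rho\le5/2$ gives $\|P-P'\|-2\rho\ge\epsilon^2/20$.
\end{proof}

\subsection{Proof of the lower bound}\label{sec:tournament}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\epsilon$ and $C_0$ from Claim~\ref{cla:ip}. Let $\gamma=\epsilon^2/20$, and choose $C$ so that $2d_0\le C\log(2N)$. Suppose that an algorithm as in the theorem exists. We use it to solve the problem of Claim~\ref{cla:ip} too quickly. Set
\begin{align*}
M=\lceil N^{\alpha+\eta/2}\rceil,\qquad T=\lfloor N^{\eta/4}\rfloor .
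\end{align*}
Split $X$ into $M$ blocks of nearly equal size. Cover $W$ by $\lceil N/M\rceil$ batches of size $M$. To \emph{solve} a cell means to find its best pair by a scan, which takes time $\wt O(N/M)$. For each of the $d_0+1$ possible values of $\tau$ and each batch, do the following.
\begin{enumerate}
\item Solve $\lceil5M^2/T\rceil$ independent uniformly random cells.
\item Play $T$ rounds. In each round, draw independent uniform permutations $\pi$ and $\pi'$, and train $\Theta(\log N)$ independent classifiers on the set of Section~\ref{sec:match}. For each $(a,b)$, take their majority vote on $q_{a,b}$. If it is $+$, the negative cell of that match loses; otherwise the positive cell loses. A call that exceeds its time bound is stopped and votes $+$.
\item Solve every cell that never lost.
\end{enumerate}
Output the best pair seen.

\emph{Running time.} Let $U_r$ be the set of cells that have not lost after $r$ rounds, and let $\phi_r=\E[|U_r|]/M^2$. The negative cell of a fixed match is uniform in $[M]^2$. So, given $U_r$, the next round has in expectation $|U_r|^2/M^2$ matches with both cells in $U_r$. Each of them has a loser in $U_r$, and a cell loses at most two matches in a round. By Jensen's inequality,
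\begin{align*}
\phi_{r+1}\le\phi_r-\phi_r^2/2 .
\end{align*}
Thus $1/\phi_{r+1}\ge1/\phi_r+1/2$ as long as $\phi_{r+1}>0$, and so $\phi_T\le2/T$. This holds whatever the classifiers answer. The expected time for one value of $\tau$ and one batch is therefore
\begin{align*}
\wt O\Big(TN^{1+\alpha}+TM^2N^{\beta}+\frac{M^2}{T}\cdot\frac NM\Big)=\wt O(NM/T),
\end{align*}
where we use $T^2N^\alpha\le M$ and $T^2MN^\beta=O(N^{\alpha+\beta+\eta})=O(N)$. The total expected time is $\wt O(N^2/T)=\wt O(N^{2-\eta/4})$.

\emph{Correctness.} Consider the true value of $\tau$ and a batch that has a cell of value $\tau$. If this batch has at least $T$ good cells, Step~1 solves one of them with probability at least $1-e^{-5}$.

Otherwise, the probability that some match in some round has two good cells, possibly the same cell twice, is at most $T\cdot T^2/M^2\le N^{-\eta/4}$. Outside this event, all $T$ training sets are $\gamma$-separated by Lemma~\ref{lem:match}. Fix a cell of value $\tau$. In each of its $2T$ matches, Lemma~\ref{lem:match} places the input in a ball of that cell's sign. By Lemma~\ref{lem:hoeffding}, all these votes are correct with probability $1-o(1)$. Then the cell never loses, and Step~3 solves it.

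In both cases the output is within $\epsilon$ of the maximum with probability at least $0.9$. Stopping at ten times the bound on the expected running time leaves success probability at least $0.8$. This contradicts Claim~\ref{cla:ip}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For Euclidean perturbations, fitting separated data robustly is easier than nearest neighbor search. At every feasible radius, training time about $n^{1+\alpha}$ buys evaluation time about $n^{1-\alpha}$, with only polylogarithmic dependence on the gap, and under SETH this trade-off is optimal as the gap tends to zero. Our argument relies on the fact that two power functions sum to a squared distance plus a constant, so it leaves $\ell_\infty$ perturbations open. It is also open whether a sparsely activated network trained by gradient descent can attain the same trade-off.

\begin{thebibliography}{MNSW00}
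\small

\bibitem[AEM92]{aem92} P.~K. Agarwal, D.~Eppstein, and J.~Matou\v{s}ek. Dynamic half-space reporting, geometric optimization, and minimum spanning trees. In \emph{FOCS}, 1992.

\bibitem[AHKO26]{ahko26} A.~Andoni, T.~Haris, E.~Kelman, and K.~Onak. Efficient algorithms for adversarially robust approximate nearest neighbor search. arXiv:2601.00272, 2026.

\bibitem[ALRW17]{alrw17} A.~Andoni, T.~Laarhoven, I.~Razenshteyn, and E.~Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In \emph{SODA}, 2017.

\bibitem[BDGL16]{bdgl16} A.~Becker, L.~Ducas, N.~Gama, and T.~Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. In \emph{SODA}, 2016.

\bibitem[Chr17]{chr17} T.~Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. In \emph{SODA}, 2017.

\bibitem[Cla99]{cla99} K.~L. Clarkson. Nearest neighbor queries in metric spaces. \emph{Discrete \& Computational Geometry}, 22, 1999.

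\bibitem[CN20]{cn20} Y.~Cherapanamjeri and J.~Nelson. On adaptive distance estimation. In \emph{NeurIPS}, 2020.

\bibitem[GCL+19]{gcl19} R.~Gao, T.~Cai, H.~Li, L.~Wang, C.-J. Hsieh, and J.~D. Lee. Convergence of adversarial training in overparametrized neural networks. In \emph{NeurIPS}, 2019.

\bibitem[GKK14]{gkk14} L.-A. Gottlieb, A.~Kontorovich, and R.~Krauthgamer. Efficient classification for metric data. \emph{IEEE Transactions on Information Theory}, 60(9), 2014.

\bibitem[GQSW22]{gqsw22} Y.~Gao, L.~Qin, Z.~Song, and Y.~Wang. A sublinear adversarial training algorithm. arXiv preprint, August 2022.

\bibitem[Hoe63]{hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[IM98]{im98} P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In \emph{STOC}, 1998.

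\bibitem[IP01]{ip01} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62(2), 2001.

\bibitem[KBD+17]{kbd17} G.~Katz, C.~Barrett, D.~Dill, K.~Julian, and M.~Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. In \emph{CAV}, 2017.

\bibitem[Kle97]{kle97} J.~Kleinberg. Two algorithms for nearest-neighbor search in high dimensions. In \emph{STOC}, 1997.

\bibitem[Ko83]{ko83} K.-I. Ko. On self-reducibility and weak P-selectivity. \emph{Journal of Computer and System Sciences}, 26(2), 1983.

\bibitem[KOR00]{kor00} E.~Kushilevitz, R.~Ostrovsky, and Y.~Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. \emph{SIAM Journal on Computing}, 30(2), 2000.

\bibitem[LJZ+22]{ljz22} B.~Li, J.~Jin, H.~Zhong, J.~E. Hopcroft, and L.~Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. In \emph{NeurIPS}, 2022.

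\bibitem[MMS+18]{mms18} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.

\bibitem[MNSW00]{mnsw00} D.~M. Mount, N.~S. Netanyahu, R.~Silverman, and A.~Y. Wu. Chromatic nearest neighbor searching: a query sensitive approach. \emph{Computational Geometry}, 17, 2000.

\bibitem[Rub18]{rub18} A.~Rubinstein. Hardness of approximate nearest neighbor search. In \emph{STOC}, 2018.

\bibitem[Sel79]{sel79} A.~L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. \emph{Mathematical Systems Theory}, 13, 1979.

\bibitem[SZS+14]{szs14} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus. Intriguing properties of neural networks. In \emph{ICLR}, 2014.

\bibitem[YRZ+20]{yrz20} Y.-Y. Yang, C.~Rashtchian, H.~Zhang, R.~Salakhutdinov, and K.~Chaudhuri. A closer look at accuracy vs.\ robustness. In \emph{NeurIPS}, 2020.

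\bibitem[ZPD+20]{zpd20} Y.~Zhang, O.~Plevrakis, S.~S. Du, X.~Li, Z.~Song, and S.~Arora. Over-parameterized adversarial training: an analysis overcoming the curse of dimensionality. In \emph{NeurIPS}, 2020.

\end{thebibliography}

\end{document}
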